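# A Correction and an Elementary Proof for the Multivariate Modified Gneiting Class on Spheres Across Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint models for global climate variables need cross-covariance functions that are valid under the geodesic distance. The main theorem of Alegría, Porcu, Furrer and Mateu (2017) gives a condition for the validity of a multivariate modified Gneiting class. We show that this theorem is false as stated, and we prove a corrected version. The corrected condition covers all scale parameters, and it is sharp for bivariate fields with equal marginal scales. When no cross scale exceeds the corresponding marginal scales, we recover the original statement and extend it to spheres of every dimension. The proof uses one-variable calculus and the classical theorems of Bernstein, Pólya and Schoenberg. Finally, we check that the model fitted in the original article remains valid.

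## 1 Introduction

Variables such as temperature and precipitation interact over long distances and over time. They are commonly described by an $m$-variate Gaussian random field on $\mathbb S^d\times\mathbb R$, where $\mathbb S^d$ is the unit sphere of $\mathbb R^{d+1}$ with geodesic distance $\theta(\boldsymbol x,\boldsymbol y)=\arccos(\boldsymbol x^\top\boldsymbol y)$. Before fitting a parametric covariance to such a field, one must know which parameters make it positive definite.

The spatial theory goes back to Schoenberg (1942) and is surveyed by Gneiting (2013). Porcu et al. (2016) adapted the space-time class of Gneiting (2002) to spheres. Alegría et al. (2017, Theorem 3.1) proposed a multivariate version with one scale for each pair of components. Their argument combines the matrix-valued truncated powers of Daley et al. (2015), a transfer to the sphere, a Beta integral and a limit. The positivity of scalar truncated powers on spheres is itself a substantial result. Beatson et al. (2014) obtained it up to $\mathbb S^7$, partly by computer algebra, and Xu (2018) removed the restriction on the dimension.

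The theorem of Alegría et al. (2017) cannot be proved at its stated strength, because it has a two-point counterexample. We therefore correct its condition and prove the resulting statement directly. The proof writes the model as a mixture of separable covariances with diagonally dominant matrix coefficients, and needs none of the four ingredients above. We know of no earlier correction or alternative proof. All references to the original statement concern the arXiv version, whose independent latent dimension construction is not discussed here.

Several ideas are borrowed. Mixing over Pólya functions of time comes from Porcu et al. (2016), and diagonal dominance inside a mixture from Daley et al. (2015); see also Moreva and Schlather (2016). The Gegenbauer coefficients of the exponential covariance were computed by Alegría et al. (2020), and we rederive the case we need. The new step is a pair of differential inequalities for these coefficients as functions of the scale.

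Section 2 fixes the terminology. Section 3 gives the counterexample and the corrected theorem, which Section 4 applies to the fitted model. Section 5 is a discussion. The proofs are in the Appendices.

## 2 Fundamentals of Space-time Matrix-valued Covariances

A mapping $\mathbf C$ from $[0,\pi]\times\mathbb R$ to the symmetric $m\times m$ matrices, even in its second argument, is a *covariance* on $\mathbb S^d\times\mathbb R$ if
$$
\sum_{\ell,r=1}^N \boldsymbol a_\ell^\top\,\mathbf C\big(\theta(\boldsymbol x_\ell,\boldsymbol x_r),t_\ell-t_r\big)\,\boldsymbol a_r\ge 0
$$
for all finite families $(\boldsymbol x_\ell,t_\ell)\in\mathbb S^d\times\mathbb R$ and $\boldsymbol a_\ell\in\mathbb R^m$.

Covariances are preserved by positive mixtures, pointwise limits, multiplication by a scalar covariance, and restriction to spheres of lower dimension. In particular, the separable product of a spatial covariance, a temporal covariance and a positive semidefinite matrix is a covariance. A symmetric matrix $\mathbf A$ is positive semidefinite if it is *diagonally dominant*, that is, if $\sum_{j\ne i}|A_{ij}|\le A_{ii}$ for every $i$.

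A continuous function $g:[0,\infty)\to[0,\infty)$ is *completely monotone* if $(-1)^\ell g^{(\ell)}\ge0$ on $(0,\infty)$ for all $\ell\geq 0$.

## 3 The Multivariate Modified Gneiting Class

Throughout, $g$ is completely monotone and $f:[0,\infty)\to(0,\infty)$ is nondecreasing and concave. The parameters satisfy $\sigma_{ii}>0$, $c_{ij}=c_{ji}>0$, $\rho_{ij}=\rho_{ji}\in[-1,1]$ and $\rho_{ii}=1$. We study
$$
\mathrm C_{ij}(\theta,u)=\frac{\sigma_{ii}\sigma_{jj}\rho_{ij}}{f(|u|)^{\delta}}\;g\!\left(\frac{\theta f(|u|)}{c_{ij}}\right),\qquad i,j=1,\dots,m. \tag{3.1}
$$

### 3.1 A Counterexample to the Original Condition

Let $n\in\{1,2,3\}$, let $\delta=n+2$, and let $f$ be strictly increasing. The original theorem asserts that (3.1) is a covariance for $d\le 2n+1$ whenever
$$
\sum_{j\ne i}|\rho_{ij}|\,(c_{ii}/c_{ij})^{n+1}\le1,\qquad i=1,\dots,m. \tag{3.2}
$$

Take $m=2$, $g(t)=e^{-t}$, $f(t)=1+t$ and
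$$
\sigma_{11}=\sigma_{22}=c_{11}=c_{22}=1,\qquad c_{12}=2,\qquad \rho_{12}=0.9 .
$$
Condition (3.2) holds for every $n$. If a field $(Z_1,Z_2)$ had this covariance, then at a fixed time $Z_1-Z_2$ would have covariance
$$
2\big(e^{-\theta}-0.9\,e^{-\theta/2}\big).
$$
This equals $0.2$ at $\theta=0$ and $-0.4$ at $\theta=\log4$, which gives a correlation of $-2$. The assertion thus fails for every $n$ and every $d\ge1$.

### 3.2 The Corrected Theorem

Condition (3.2) becomes weaker as a cross scale grows, whereas a mismatch of scales must be penalized in both directions. We use the weight
$$
w_n(x)=\max\{x^2,\;x^{-(2n+1)}\},\qquad x>0 .
$$

**Theorem 3.1.** *Let $m$ and $n$ be positive integers and let $\delta\ge3$. If*
$$
\sum_{j\ne i}|\rho_{ij}|\,w_n(c_{ii}/c_{ij})\le1,\qquad i=1,\dots,m, \tag{3.3}
$$
*then (3.1) is a covariance on $\mathbb S^d\times\mathbb R$ for every $d\le2n+1$.*

The proof is given in Appendix B, using the background in Appendix A. The original statement follows under one extra hypothesis, with no bound on $n$ or $d$.

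**Corollary 3.2.** *Suppose that $c_{ij}\le c_{ii}$ for all $i,j$, and that (3.2) holds for a positive integer $n$. Then (3.1), with $\delta=n+2$, is a covariance on $\mathbb S^d\times\mathbb R$ for every $d$.*

Indeed, $w_N(x)=x^2\le x^{n+1}$ for all $x\ge1$ and all $N$, so Theorem 3.1 applies with any $N$ in place of $n$.

The next result, proved in Appendix C, shows that the weight $w_n(x)$ cannot be lowered at any $x\neq1$.

**Proposition 3.3.** *Let $m=2$ and $c_{11}=c_{22}$, and fix $f$ and $\delta\ge3$. Then (3.1) is a covariance on $\mathbb S^{2n+1}\times\mathbb R$ for every completely monotone $g$ if and only if (3.3) holds.*

## 4 Example: The Model Fitted to Temperatures and Precipitations

Model C of Alegría et al. (2017) is (3.1) on $\mathbb S^2\times\mathbb R$, with $\delta=3$ and $c_{12}=\max\{c_{11},c_{22}\}$. The reported estimates are $\rho_{12}=0.28$, $c_{11}=c_{12}=2901$ and $c_{22}=2245$.

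Since $c_{12}>c_{22}$, condition (3.2) does not certify this model. However, for $n=1$ the two sums in (3.3) are
$$
0.28\qquad\text{and}\qquad 0.28\,(2901/2245)^3<0.61 .
$$
The fitted model is therefore valid by Theorem 3.1.

## 5 Discussion

Adding the hypothesis $c_{ij}\le c_{ii}$ repairs the original statement, but it does not repair the original proof. That proof needs $[\rho_{ij}(1-\theta/c_{ij})_+^{n+1}]$ to be a covariance on $\mathbb S^{2n+1}$ under (3.2).

Take $n=1$, $c_{11}=c_{22}=\pi/2$, $c_{12}=c<\pi/2$ and $\rho_{12}=(2c/\pi)^2$. Subtracting the two components would make $(\pi/2-\theta)_+^2-(c-\theta)_+^2$ a covariance on $\mathbb S^3$. Dividing by $\pi-2c$ and letting $c\uparrow\pi/2$ would give the same for $(\pi/2-\theta)_+$. This contradicts Schoenberg's theorem, because the coefficient of degree four has the sign of
$$
\int_0^{\pi/2}(\pi/2-\theta)\sin5\theta\,\sin\theta\,\mathrm d\theta=-\tfrac1{36}.
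$$
For this reason we work with the exponential covariance from the start.

Outside the setting of Proposition 3.3, we claim only that (3.3) is sufficient. We have not determined the exact parameter region in general.

# Appendices

## A Background on Positive Definite and Monotone Functions

We use three classical theorems.

**Bernstein** (see Feller, 1966). Every completely monotone $g$ has the form $g(t)=\int_{[0,\infty)}e^{-rt}\mu(\mathrm dr)$ for a finite positive measure $\mu$.

**Pólya** (1949). If $\varphi:[0,\infty)\to[0,\infty)$ is nonincreasing and convex, then $\varphi(|u|)$ is a covariance on $\mathbb R$. The usual statement takes $\varphi$ continuous and vanishing at infinity; the general case adds a nonnegative constant and a nugget.

**Schoenberg** (1942; see also Gneiting, 2013). Let $\mathcal G_k$ be the Gegenbauer polynomial of degree $k$ and index $n$. It has the parity of $k$, it satisfies $\mathcal G_k(1)>0$, and the functions $\mathcal G_k(\cos\theta)$ are orthogonal for $\sin^{2n}\theta\,\mathrm d\theta$ on $[0,\pi]$. A continuous function of $\theta$ is a covariance on $\mathbb S^{2n+1}$ if and only if its coefficients in this system are nonnegative. In that case its expansion converges uniformly to it.

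Let $\mathcal M_p$ be the cone of smooth functions $y$ on $(0,\infty)$ with $(-1)^\ell y^{(\ell)}\ge0$ for $0\le\ell\le p$. By the Leibniz rule, $\mathcal M_p$ is closed under products. If $y\to0$ at infinity, it suffices to check $\ell=p$: then $y^{(p-1)}$ is monotone, its limit must be zero, and one descends by induction. Both facts also hold on any half-line $(a,\infty)$.

## B Proof of Theorem 3.1

Fix $n\ge1$. For an integer $k\ge0$ and $s>0$, put $J=\{k,k+2,\dots,k+2n\}$ and
$$
E(s)=1-(-1)^ke^{-\pi s},\qquad R(s)=\prod_{\nu\in J}\frac1{s^2+\nu^2},\qquad b_k(s)=sE(s)R(s).
$$
We need two lemmas. The first is a case of the formula of Alegría et al. (2020, Appendix D).

**Lemma B.1.** *There are constants $\kappa_k>0$ such that, for all $s>0$ and $\theta\in[0,\pi]$,*
$$
e^{-s\theta}=\sum_{k\ge0}\kappa_k\,b_k(s)\,\mathcal G_k(\cos\theta).
$$

**Proof.** The function $T(\theta)=\mathcal G_k(\cos\theta)\sin^{2n}\theta$ is a cosine polynomial of degree $k+2n$. By parity and orthogonality, all its frequencies lie in $J$. For $\nu\in J$,
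$$
\int_0^\pi e^{-s\theta}\cos\nu\theta\,\mathrm d\theta=\frac{sE(s)}{s^2+\nu^2}.
$$
Hence $\int_0^\pi e^{-s\theta}T(\theta)\,\mathrm d\theta=P(s)\,b_k(s)$ for a polynomial $P$.

Since $T(\theta)\sim\mathcal G_k(1)\theta^{2n}$ at the origin, this integral is asymptotic to $(2n)!\,\mathcal G_k(1)s^{-2n-1}$ as $s\to\infty$. Also $b_k(s)\sim s^{-2n-1}$, so $P$ is a positive constant. Schoenberg's theorem now gives the expansion. $\square$

**Lemma B.2.** *For every $k\ge0$,*

(a) $(s^{-2}b_k)'''\le0$;

(b) *the function $s^{-3}\{sb_k'+(2n+1)b_k\}$ is convex.*

**Proof.** Let $Q$ be any finite product of factors $(s^2+\nu^2)^{-1}=\int_0^\infty e^{-r(s^2+\nu^2)}\mathrm dr$. Then $Q$ is a positive mixture of the functions $e^{-rs^2}$, and
$$
-\big(s^{-1/2}e^{-rs^2}\big)'''=s^{-7/2}e^{-rs^2}\Big\{\big(2rs^2-\tfrac12\big)^3+2\Big\}>0 .
$$
Moreover, $E/s$ equals $\int_0^\pi e^{-st}\mathrm dt$ for even $k$, and $s^{-1}(1+e^{-\pi s})$ for odd $k$. Therefore
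$$
s^{-1/2}Q,\qquad Q/s,\qquad E/s\qquad\text{all belong to }\mathcal M_3. \tag{B.1}
$$

(a) Put $y=s^{-2}b_k=ER/s$. For odd $k$ we have $E\in\mathcal M_3$, so $y\in\mathcal M_3$. For $k=0$ we have $y=(E/s)\,s^{-1}(Q/s)$ with $Q=s^2R$, so again $y\in\mathcal M_3$. Now let $k\ge2$ be even.

For $s>2$, put $x=\pi s>6$. Then $(1+x)^3e^{-x}<7^3e^{-6}<1$, and so
$$
-s^{7/2}\big(s^{-1/2}E\big)'''=\tfrac{15}8-e^{-x}\big(x^3+\tfrac32x^2+\tfrac94x+\tfrac{15}8\big)\ge\tfrac{15}8\big\{1-(1+x)^3e^{-x}\big\}>0 .
$$
Thus $y=(s^{-1/2}E)(s^{-1/2}R)$ satisfies $y'''\le0$ on $(2,\infty)$.

For $s\le2$, Euler's product for $\sinh$ gives $E/s=\pi e^{-\pi s/2}\prod_{\nu=2,4,\dots}(1+s^2/\nu^2)$. Hence
$$
L:=-\frac{y'}{y}=\frac\pi2-\sum_{\nu\in\{2,4,\dots\}\setminus J}\frac{2s}{s^2+\nu^2}.
$$
Each summand is increasing and concave on $(0,2]$, so $L'\le0\le L''$ there. Also $L\ge0$, because $y=(E/s)R$ decreases. Thus
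$$
-y'''=(L^3-3LL'+L'')\,y\ge0 .
$$

(b) Since $J$ has $n+1$ elements, differentiation gives
$$
s^{-3}\{sb_k'+(2n+1)b_k\}=E'\,\frac Rs+\sum_{\nu\in J}2\nu^2\,\frac Es\cdot\frac{R}{s(s^2+\nu^2)}.
$$
By (B.1), each term of the sum lies in $\mathcal M_2$. For even $k$, so does $E'R/s=\pi e^{-\pi s}R/s$, and we are done.

For odd $k$, combine $E'R/s$ with the term $\nu=k+2\ge3$. Their sum is $qR/\{s(s^2+\nu^2)\}$, where
$$
q(s)=2\nu^2E/s-\pi(s^2+\nu^2)e^{-\pi s}.
$$
With $x=\pi s$, the bounds $(E/s)''\ge2s^{-3}$, $x^3e^{-x}<2$ and $x^5e^{-x}<22$ give
$$
s^3q''\ge4\nu^2-e^{-x}\Big(\nu^2x^3+\frac{x^5+2x^3}{\pi^2}\Big)\ge2\nu^2-\frac{26}{\pi^2}>0 .
$$
As $q\to0$ at infinity, $q\in\mathcal M_2$. By (B.1), the combined term lies in $\mathcal M_2$ too. $\square$

**Proof of Theorem 3.1.** We may take $d=2n+1$ and $\sigma_{ii}=1$. We may take $\delta=3$, because $f(|u|)^{3-\delta}$ is a covariance by Pólya's theorem. By Bernstein's theorem it suffices to treat $g(t)=e^{-rt}$ with $r>0$, the case $r=0$ being a limit. Dividing all the $c_{ij}$ by $r$ preserves (3.3), so we take $g(t)=e^{-t}$.

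Define
$$
H_k=s^5(s^{-3}b_k)''=s^2b_k''-6sb_k'+12b_k .
$$
Direct differentiation and Lemma B.2 give
$$
\begin{aligned}
2H_k-sH_k'&=-s^5\,(s^{-2}b_k)'''\ge0,\\
(2n+1)H_k+sH_k'&=s^5\big(s^{-3}\{sb_k'+(2n+1)b_k\}\big)''\ge0 .
\end{aligned}
$$
Adding the two lines shows that $H_k\ge0$. Separately, they say that $s^{-2}H_k$ is nonincreasing and $s^{2n+1}H_k$ is nondecreasing. Hence $H_k(xs)\le w_n(x)H_k(s)$ for all $x,s>0$, and (3.3) yields
$$
\sum_{j\ne i}|\rho_{ij}|\,H_k(r/c_{ij})\le H_k(r/c_{ii}),\qquad r>0 .
$$
So the matrix $\mathbf A_k(r)=[\rho_{ij}H_k(r/c_{ij})]_{i,j=1}^m$ is diagonally dominant, and thus positive semidefinite.

For $c>0$, the function $\phi(s)=s^{-3}b_k(s/c)$ has $\phi''(s)=s^{-5}H_k(s/c)$, and both $\phi$ and $s\phi'$ vanish at infinity. Integration by parts gives
$$
s^{-3}b_k(s/c)=\int_0^\infty(r-s)_+\,H_k(r/c)\,\frac{\mathrm dr}{r^5}.
$$
Setting $s=f(|u|)$ and $c=c_{ij}$, and using Lemma B.1, we obtain
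$$
\mathbf C(\theta,u)=\sum_{k\ge0}\kappa_k\int_0^\infty\mathcal G_k(\cos\theta)\;\big(r-f(|u|)\big)_+\;\mathbf A_k(r)\,\frac{\mathrm dr}{r^5}.
$$
Here $\mathcal G_k(\cos\theta)$ is a spatial covariance by Schoenberg's theorem. The function $(r-f)_+$ is nonincreasing and convex, so $(r-f(|u|))_+$ is a temporal covariance by Pólya's theorem. Thus $\mathbf C$ is a convergent positive mixture of separable covariances, and is itself a covariance. $\square$

## C Proof of Proposition 3.3

Sufficiency is Theorem 3.1. For necessity we compare spectral coefficients, as Gneiting et al. (2010) do in Euclidean space and Peron et al. (2018) do on spheres.

Put $x=c_{11}/c_{12}$. Given $s>0$, choose $g(t)=\exp\{-sc_{11}t/f(0)\}$. At a fixed time, the covariance of $Z_1/\sigma_{11}\mp Z_2/\sigma_{22}$, with the appropriate sign, is a positive multiple of
$$
e^{-s\theta}-|\rho_{12}|\,e^{-xs\theta}.
$$
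Schoenberg's theorem and Lemma B.1 then give $|\rho_{12}|\,b_2(xs)/b_2(s)\le1$. The ratio $b_2(xs)/b_2(s)$ tends to $x^2$ as $s\to0$, and to $x^{-(2n+1)}$ as $s\to\infty$. Hence $|\rho_{12}|\,w_n(x)\le1$. $\square$
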